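# The Exact Envelope Between Centered Kernel Alignment and Shape Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel alignment (CKA) and the Riemannian shape distance are two standard tools for comparing neural representations. They have the same invariances, yet they can give very different answers. Harvey, Larsen and Williams identified the cosine of the shape distance with normalized Bures similarity (NBS) and confined the pair (CKA, NBS) to a rank-dependent envelope. Here we find the smallest possible envelope. For every number of stimuli and every pair of network widths, we determine exactly which pairs of scores occur and construct representations that realize them. It follows that $1-\mathrm{CKA}\le(2+\sqrt{2N})(1-\mathrm{NBS})$ for networks of $N\ge2$ neurons, with the best possible constant. We also find the exact envelope when the participation ratio replaces the rank. This yields an optimal upper bound on the fidelity of two quantum states from their overlap and a common purity of at most $1/2$, improving on the super-fidelity.

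## 1 Introduction

Comparisons between neural networks, and between networks and brains, are often reported as a single similarity score. Two common choices are CKA [7] and the shape distance left after optimal orthogonal alignment [13]. They respond differently to low-variance directions [3], and CKA can be manipulated with little effect on behavior [2]. Cloos et al. [1] observed empirically that high shape similarity came with high CKA, while the converse failed. What does one score imply about the other?

Harvey, Larsen and Williams [5] made this a question about two kernel matrices by showing that NBS is the cosine of the shape distance. They then bounded $\mathrm{NBS}^2$ above and below by rank-dependent multiples of CKA. Much of their envelope cannot be reached. For networks of $N$ neurons, the upper bound is vacuous once CKA exceeds $1/N$. At $\mathrm{CKA}=1$, where NBS must equal one, the lower bound is $1/\sqrt N$.

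We determine how far these bounds can be improved by finding the attainable region itself. Its two boundaries have different causes. NBS is smallest when the networks share a single mode and are otherwise orthogonal. It is largest when they share a flat spectrum and disagree about exactly two modes. Our main technical contribution is the proof that no other pair, commuting or not, exceeds this second construction.

Section 2 reviews the two measures and the known inequalities. Section 3 states the exact envelope and reduces it to three lemmas. Section 4 treats large networks, where an effective dimension must replace the rank. Section 5 compares our results with earlier bounds. Appendix A contains the remaining proofs.

## 2 Review of Similarity Measures and Known Bounds

### 2.1 Measures that compare kernel matrices

Let $X\in\mathbb R^{M\times N_x}$ and $Y\in\mathbb R^{M\times N_y}$ hold the mean-centered responses of two networks to $M$ stimuli, with neither matrix zero. We regard $K_X=XX^\top$ and $K_Y=YY^\top$ as operators on the $(M-1)$-dimensional space of centered vectors. Every pair of nonzero positive semidefinite (PSD) operators of ranks at most $N_x$ and $N_y$ arises in this way.

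Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The two scores are

$$c=\mathrm{CKA}=\frac{\langle K_X,K_Y\rangle}{\|K_X\|\,\|K_Y\|},\qquad f=\mathrm{NBS}=\frac{\mathcal F}{\sqrt{\operatorname{Tr}K_X\operatorname{Tr}K_Y}},\tag{1}$$

where $\mathcal F=\operatorname{Tr}[(K_X^{1/2}K_YK_X^{1/2})^{1/2}]$ is the **fidelity**. If $\sigma_i$ are the singular values of $X^\top Y$, then [5]

$$\mathcal F=\sum_i\sigma_i,\qquad \langle K_X,K_Y\rangle=\sum_i\sigma_i^2\le\mathcal F^2.\tag{2}$$

The **Riemannian shape distance** is $\arccos f$, and the **Procrustes distance** satisfies $\mathcal P^2=\operatorname{Tr}K_X+\operatorname{Tr}K_Y-2\mathcal F$.

Both scores vanish exactly when $X^\top Y=0$. Both equal one exactly when the kernels are proportional, which is always so for $M=2$. For $c>0$ we abbreviate

$$\kappa=1/c-1,\qquad \delta=\sqrt{\operatorname{Tr}K_X\operatorname{Tr}K_Y}-\mathcal F=(1/f-1)\mathcal F.$$

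### 2.2 Inequalities that relate the measures

For kernels of ranks at most $r$ and $s$, the envelope of [5] is

$$c/\sqrt{rs}\ \le\ f^2\ \le\ \min(r,s)\,c.\tag{3}$$

Harvey, Lipshutz and Williams [6] later compared $\mathcal P$ with $\|K_X-K_Y\|$, given the participation ratio of the difference $K_X-K_Y$. Maystre et al. [9] proved the related tight inequality $\mathcal P^2\le\sqrt{2N}\,\|K_X-K_Y\|$ for networks of width $N$. After rescaling the kernels to equal norm, we have $\|K_X-K_Y\|^2\le2\kappa\mathcal F^2$ and $\mathcal P^2\ge2\delta$. Their inequality therefore implies

$$f\ \ge\ 1/(1+\sqrt{N\kappa}).\tag{4}$$

Yamins and Nayebi [14] also convert high CKA into a small Procrustes error.

In quantum information, CKA is known as the geometric-mean fidelity [11, 8]. Miszczak et al. [10] proved the **super-fidelity** bound for matrices of unit trace:

$$f^2\le\langle K_X,K_Y\rangle+\sqrt{(1-\|K_X\|^2)(1-\|K_Y\|^2)}.\tag{5}$$

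To our knowledge, the joint range of $c$ and $f$ has not been determined in either literature.

## 3 Exact Envelope of CKA and NBS

We begin with the two constructions. A **shared-mode pair** of type $(r,s)$ has the form

$$K_X=\operatorname{diag}(1,\ \eta_xI_{r-1},\ 0_{s-1}),\qquad K_Y=\operatorname{diag}(1,\ 0_{r-1},\ \eta_yI_{s-1}),\tag{6}$$

with $\eta_x,\eta_y\ge0$. It can be realized with $r+s$ stimuli, and its scores satisfy

$$\mathrm{CKA}^{-2}=\big(1+(r-1)\eta_x^2\big)\big(1+(s-1)\eta_y^2\big),\qquad \mathrm{NBS}^{-2}=\big(1+(r-1)\eta_x\big)\big(1+(s-1)\eta_y\big).\tag{7}$$

Let $\ell_{r,s}(c)$ be the smallest NBS in (7) subject to $\mathrm{CKA}\ge c$. This is nondecreasing in $c$. Unless $r=s=1$, every minimizer has CKA equal to $c$.

A **two-spike pair** of rank $N\ge2$ has the form

$$K_X=\operatorname{diag}(a,\ b,\ wI_{N-2}),\qquad K_Y=\operatorname{diag}(b,\ a,\ wI_{N-2}).\tag{8}$$

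Given $\kappa$, choose $w=\sqrt{(\kappa+2)/N}$, $\sqrt{ab}=1+w$ and $\sqrt a-\sqrt b=\sqrt\kappa$. The inner product of the kernels is $\kappa+4+4w$. Each squared norm exceeds it by $(a-b)^2=\kappa(\kappa+4+4w)$, so CKA equals $1/(1+\kappa)$. The fidelity is $2+Nw$ and each trace is $\kappa+2+Nw$, so NBS equals the quantity $U(c)$ below.

**Theorem 1.** *Let $M\ge3$, $0<c<1$ and $N=\min(N_x,N_y,M-1)$. Among all $X\in\mathbb R^{M\times N_x}$ and $Y\in\mathbb R^{M\times N_y}$ with $\mathrm{CKA}=c$, the values of NBS form exactly the interval $[L(c),U(c)]$. Here $U(c)=\sqrt c$ if $N=1$, and*

$$U(c)=1-\frac{1-c}{1+c+\sqrt{Nc(1+c)}}\qquad\text{if }N\ge2.\tag{9}$$

*The lower endpoint is*

$$L(c)=\begin{cases}\sqrt c\,/(N_xN_y)^{1/4}&\text{if }M>N_x+N_y\text{ and }c<1/\sqrt{N_xN_y},\\[3pt] \min\{\ell_{r,s}(c):r\le N_x,\ s\le N_y,\ r+s\le M\}&\text{otherwise.}\end{cases}\tag{10}$$

Appendix A.2 parametrizes $\ell_{r,s}$ explicitly for $c\ge1/\sqrt{rs}$. For equal widths $N$ and $M>2N$, this gives

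$$L(c)=\sqrt{c/N}\quad(c\le1/N),\qquad L(c)=\frac1{1+\sqrt{(N-1)(1/c-1)}}\quad(c\ge1/N).\tag{11}$$

The inequalities in the theorem come from three lemmas, in each of which $c>0$.

**Lemma 1.** *If one of the kernels has rank at most $N$, where $N\ge2$, then $f$ is at most the right side of (9). Moreover, for kernels of any ranks,*

$$\delta\ge\big(\sqrt{\kappa+2}-\sqrt2\big)\sqrt{\langle K_X,K_Y\rangle}.$$

**Lemma 2.** *Suppose the kernels have ranks at most $r$ and $s$. If $c\ge1/\sqrt{rs}$ or $r+s=M$, then $f\ge\ell_{r,s}(c)$.*

**Lemma 3.** *Any pair of kernels can be replaced by a pair whose ranks sum to at most $M$, without raising either rank, lowering CKA, or raising NBS.*

The bound $f\le U(c)$ is Lemma 1, or (3) when $N=1$. If $M>N_x+N_y$, the bound $f\ge L(c)$ follows from (3) and Lemma 2 with $(r,s)=(N_x,N_y)$. Otherwise, Lemma 3 gives a pair with scores $c'\ge c$ and $f'\le f$. Its ranks are bounded by some $r\le N_x$ and $s\le N_y$ with $r+s=M$, so

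$$f\ge f'\ge\ell_{r,s}(c')\ge\ell_{r,s}(c)\ge L(c).$$

We prove the lemmas in Appendices A.1–A.3. Appendix A.4 constructs a pair for every value in the interval.

## 4 Asymptotic Analysis of the Envelope

**Behavior as $M\to\infty$.** At fixed widths, the region stops growing once $M>N_x+N_y$. Its upper boundary depends only on the narrower network, while its lower boundary depends on both.

**Behavior as $N_x,N_y\to\infty$.** At fixed $M$, the region stops growing once both widths reach $M-1$. The shortage of stimulus dimensions then restricts how much the networks can differ. For example, Lemma 3 and (3) give $f^2\ge2c/M$, whereas (3) alone gives $f^2\ge c/(M-1)$ for full-rank kernels.

**Behavior as all dimensions grow.** For every $c\in(0,1)$, we have $L(c)\to0$ and $U(c)\to1$, so neither score constrains the other. Large networks can nevertheless have a small effective dimension, as measured by the participation ratio $\mathcal R_X=(\operatorname{Tr}K_X)^2/\|K_X\|^2$. The next result uses only this information.

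**Theorem 2.** *For representations of any size, with $D=\sqrt{\mathcal R_X\mathcal R_Y}$,*

$$\sqrt{\frac cD}\ \le\ f\ \le\ 1-\frac{\sqrt{1+c}-\sqrt{2c}}{\sqrt D}.\tag{12}$$

*Conversely, for any $D\ge2$, every $(c,f)\in[0,1]^2$ satisfying (12) is the limit of the scores of a sequence of pairs with $\mathcal R_X,\mathcal R_Y\to D$.*

The inequalities are trivial for $c=0$. Otherwise, normalize both traces to one, so that $\langle K_X,K_Y\rangle=c/D$ and $\delta=1-f$. They then follow from (2) and Lemma 1. The converse is proved in Appendix A.5.

## 5 Theoretical and Numerical Comparisons with Earlier Bounds

### 5.1 When high shape similarity implies high CKA

Rearranging (9) and (12), and using $c\le1$, gives

$$1-\mathrm{CKA}\le\big(2+\sqrt{2N}\big)(1-\mathrm{NBS}),\qquad 1-\mathrm{CKA}\le2\sqrt{2D}\,(1-\mathrm{NBS}).\tag{13}$$

Letting $c\to1$ along the upper boundaries shows that both constants are optimal for $N,D\ge2$.

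The implication observed in [1] thus holds at bounded participation ratio, but not uniformly over all networks. This is consistent with the dimension-free bound in [6], which controls the distance between kernels relative to their traces. CKA instead normalizes by their Frobenius norms. The converse implication fails even at bounded participation ratio: by Theorem 2, CKA can tend to one while NBS tends to $1/\sqrt D$.

### 5.2 Size of the improvement

The table evaluates the bounds on NBS for equal widths $N$ and $M>2N$.

| $N$ | CKA | Envelope (3) | Lower bound (4) | Exact range |
|---|---|---|---|---|
| 5 | 0.1 | [0.141, 0.707] | 0.130 | [0.141, 0.511] |
| 5 | 0.5 | [0.316, 1] | 0.309 | [0.333, 0.855] |
| 5 | 0.9 | [0.424, 1] | 0.573 | [0.600, 0.979] |
| 100 | 0.1 | [0.032, 1] | 0.032 | [0.032, 0.796] |
| 100 | 0.5 | [0.071, 1] | 0.091 | [0.091, 0.951] |
| 100 | 0.9 | [0.095, 1] | 0.231 | [0.232, 0.993] |

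In this setting, Theorem 1 shows that the known lower bounds left little room. The bound in (3) is exact for $c\le1/N$. For larger $c$, replacing $N$ by $N-1$ in (4) makes it exact. The upper boundary changes substantially, and it lies strictly below both $1$ and $\sqrt{Nc}$ for every $c\in(0,1)$ and $N\ge2$.

### 5.3 An optimal replacement for the super-fidelity

Theorem 2 also holds for complex density matrices (Appendix A.1). For two states of purity $1/D\le1/2$, it gives the best bounds on fidelity that use only the purity and the overlap.

For large $D$, the super-fidelity (5) forces $1-f$ to be at least about $(1-c)/(2D)$. The optimal bound is of order $D^{-1/2}$. At $D=100$ and $c=1/2$, for instance, (5) allows $f=0.9975$, while the true supremum is $0.9775$. The order $D^{-1/2}$ also follows from the elementary estimate $\|K_X-K_Y\|\le(\|X\|_{\rm op}+\|Y\|_{\rm op})\mathcal P$, which gives $1-f\ge(1-c)/(4\sqrt D)$. Theorem 2 supplies the exact curve.

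## 6 Discussion

No inequality between CKA and shape distance that uses only the sizes of the response matrices can improve on Theorem 1. The remaining disagreement is large, and explicit examples attain it. With $1000$ neurons and enough stimuli, a pair with CKA $0.99$ can have NBS $0.24$, while a pair with CKA $0.5$ can have NBS $0.98$. Sharper analysis therefore cannot remove the caution in [5] against treating the two scores as interchangeable.

More information about the spectra can narrow the range. Theorem 2 is exact in terms of the geometric mean $D\ge2$ of the participation ratios. We do not claim that it is optimal for $D<2$, or when two unequal ratios are prescribed separately. The exact region for a fixed reference spectrum, such as that of a particular neural recording, remains open.

## A Proofs

### A.1 Proof of Lemma 1

Centering plays no role in this proof, so we may append rows freely.

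**Reduction to equal widths.** For the first assertion, suppose $\operatorname{rank}X\le N$. Let $Y_0\ne0$ be the projection of $Y$ onto the range of $X$, and put $Y_1=Y-Y_0$ and $H_i=Y_i^\top Y_i$. Let $v$ be a top unit eigenvector of $H_0$. Append a zero row to $X$, and replace $Y$ by $Y_0$ with the row $\|Y_1\|v^\top$ appended.

The new $Y$ has rank at most $N$, and $X^\top Y$ and $\|Y\|$ are unchanged. Its kernel has squared norm

$$\|H_0\|^2+2\|H_0\|_{\rm op}\operatorname{Tr}H_1+(\operatorname{Tr}H_1)^2\ \ge\ \|H_0+H_1\|^2.$$

Thus $f$ is unchanged and $c$ does not increase. Since (9) increases with $c$, it suffices to treat two kernels of rank at most $N$, which we factor with $N$ columns each. For the second assertion, we simply pad $X$ and $Y$ with zeros to a common width $N\ge2$. In both cases we may assume there are at least $N$ rows.

**Choice of coordinates.** Rotate $Y$ so that $S=X^\top Y$ is symmetric PSD. Then $\operatorname{Tr}S=\mathcal F$ and $\|S\|^2=\langle K_X,K_Y\rangle$. Set

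$$W=X+Y,\qquad Z=X-Y,\qquad P=W^\top W,\qquad R=Z^\top Z.$$

We have $P-R=4S$ and $K_X-K_Y=(WZ^\top+ZW^\top)/2$. The matrix $W^\top Z=X^\top X-Y^\top Y$ is symmetric.

Replacing $(X,Y)$ by $(tX,Y/t)$ preserves $S$, $\kappa$ and $\delta$. The quantity $\operatorname{Tr}[PW^\top Z]$ tends to $-\infty$ as $t\to0$ and to $+\infty$ as $t\to\infty$, so we can make it zero. Next, apply common left and right orthogonal transformations to make $W$ diagonal, with entries $\sqrt{p_1}\ge\dots\ge\sqrt{p_N}$. Writing $z_i=Z_{ii}$, our choice of scale says

$$\sum_ip_i^{3/2}z_i=0.\tag{14}$$

Let $E=\|K_X-K_Y\|^2$ and $\Delta=\min_t\|Z-tW\|^2$. Then

$$E\ge2\kappa\|S\|^2,\qquad \operatorname{Tr}P\ge2\delta+4\mathcal F,\qquad \Delta\le2\delta.\tag{15}$$

The first two inequalities are AM–GM, applied to the squared norms and to the traces of the kernels. The third follows from the second and the identity

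$$\Delta\operatorname{Tr}P=\|W\|^2\|Z\|^2-\langle W,Z\rangle^2=4\delta(\delta+2\mathcal F).$$

The main step is the following estimate.

**Lemma 4.** *For each $\varepsilon\in[0,\sqrt{2/N}]$ there are $\lambda>0$ and a diagonal matrix $\Theta$ such that, with $m=\varepsilon\lambda$ and $Q=mI+\Theta$,*

$$\langle\Theta,P-mI\rangle=2\lambda^2,\qquad\|\Theta\|^2\le2\lambda^2,\tag{16}$$

$$E\le(m+\lambda)\Delta,\qquad E+\langle Q,R\rangle\le2(m+\lambda)\Delta.\tag{17}$$

We first show that it implies both assertions.

**The rank bound.** Put $\alpha=1/(\kappa+4)$ and $\varepsilon=4\alpha\sqrt{(\kappa+2)/N}$. This is admissible because $8(\kappa+2)\le(\kappa+4)^2$. From $4S=P-R$ and (16),

$$4\langle\Theta,S\rangle=m\operatorname{Tr}P+2\lambda^2+m\operatorname{Tr}\Theta-\langle Q,R\rangle-4m\mathcal F.$$

Substituting this into the expansion of a square gives

$$0\le\Big\|S-\frac m4I-\alpha\Theta\Big\|^2=\|S\|^2-\frac\alpha2\Big(m\operatorname{Tr}P+\kappa m\mathcal F-\langle Q,R\rangle\Big)+\Big[\frac{Nm^2}{16}+\alpha^2\|\Theta\|^2-\alpha\lambda^2\Big].$$

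The bracket is nonpositive by (16), since $Nm^2/16=(\kappa+2)\alpha^2\lambda^2$. Multiplying by $2\kappa/\alpha$ and using (15) and (17), we obtain

$$\kappa m\big(2\delta+(\kappa+4)\mathcal F\big)\ \le\ 4E+\kappa\big(E+\langle Q,R\rangle\big)\ \le\ 4(\kappa+2)(m+\lambda)\delta.$$

Now $4(\kappa+2)\lambda/m=(\kappa+4)\sqrt{N(\kappa+2)}$. Dividing by $m(\kappa+4)$ and rearranging yields

$$\kappa\mathcal F\le\delta\big(2+\sqrt{N(\kappa+2)}\big).$$

Since $\delta/\mathcal F=1/f-1$, this is the bound (9).

**The dimension-free bound.** Take $\varepsilon=0$. If $\delta=0$, then (15) and (17) give $\kappa=0$ and the claim holds. Otherwise put $\theta=\delta/(\delta+2\sqrt2\|S\|)\in(0,1)$. By (16),

$$\langle Q,R\rangle=\langle Q,P\rangle-4\langle Q,S\rangle\ge2\lambda^2-4\sqrt2\,\lambda\|S\|.$$

A convex combination of the inequalities (17) gives $E+\theta\langle Q,R\rangle\le2(1+\theta)\lambda\delta$. Hence

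$$2\kappa\|S\|^2\le E\le4\delta\lambda-2\theta\lambda^2\le2\delta^2/\theta=2\delta\big(\delta+2\sqrt2\|S\|\big).$$

Equivalently, $(\kappa+2)\|S\|^2\le(\delta+\sqrt2\|S\|)^2$, as required.

**Proof of Lemma 4.** For $y\in\mathbb R^N$, write $y'=(y_2,\dots,y_N)$ and define the continuous function

$$\nu(y)=\begin{cases}\|y\|/\sqrt2&\text{if }y_1\le\|y'\|,\\ (y_1+\|y'\|)/2&\text{if }y_1>\|y'\|.\end{cases}$$

The quantity $\varepsilon\nu(p-m\mathbf 1)-m$ is nonnegative at $m=0$. At $m=p_1>0$ it is at most $(\varepsilon\sqrt{(N-1)/2}-1)p_1<0$. Choose a zero $m\in[0,p_1)$, and put $y=p-m\mathbf 1$ and $\lambda=\nu(y)$. Both $y_1$ and $\lambda$ are positive. Rescaling $X$ and $Y$ together, we may assume $\lambda=1$ and $m=\varepsilon$. Write $\Lambda=1+\varepsilon$.

We next express (17) entry by entry. Let $Q=\operatorname{diag}(q)$, and set $p_j=q_j=Z_{ij}=0$ for $j>N$. Since $R\preceq P$, column $i$ of $Z$ vanishes whenever $p_i=0$. For $i<j$ with $p_i>0$, put $\zeta_{ij}=Z_{ij}^2+Z_{ji}^2$. Symmetry of $W^\top Z$ makes $(Z_{ji},Z_{ij})$ proportional to $(\sqrt{p_i},\sqrt{p_j})$. Summing over these pairs,

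$$\begin{aligned}E&=\sum_ip_iz_i^2+\sum_{i<j}\frac{p_i+p_j}2\,\zeta_{ij},\\ \langle Q,R\rangle&=\sum_iq_iz_i^2+\sum_{i<j}\frac{q_ip_i+q_jp_j}{p_i+p_j}\,\zeta_{ij},\\ \Delta&=\min_t\sum_i(z_i-t\sqrt{p_i})^2+\sum_{i<j}\zeta_{ij}.\end{aligned}$$

We will choose $q_i\le p_i$ for all $i$. It then suffices to verify (16) together with

$$\frac{p_i+p_j}2\le\Lambda,\qquad\frac{p_i+p_j}2+\frac{q_ip_i+q_jp_j}{p_i+p_j}\le2\Lambda,\tag{18}$$

$$\sum_ip_iz_i^2\le\Lambda\sum_iu_i^2\quad\text{for every }t,\text{ where }u_i=z_i-t\sqrt{p_i}.\tag{19}$$

By (14),

$$\sum_ip_iu_i^2=\sum_ip_iz_i^2+t^2\|p\|^2,\qquad\sum_ip_i^{3/2}u_i=-t\|p\|^2.\tag{20}$$

*Case 1: $y_1\le\|y'\|$.* Here $\|y\|^2=2$ and $y_1\le1$, so every $p_i\le\Lambda$. Take $\Theta=\operatorname{diag}(y)$, so that $q=p$. Conditions (16) and (18) are immediate, and (19) follows from (20).

*Case 2: $y_1>\|y'\|$.* Here $y_1=1+e$ and $\|y'\|=1-e$ for some $e\in(0,1]$. Take

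$$g=\frac{e(1-e)}{1+e}\in[0,e],\qquad\Theta=\operatorname{diag}(1+g,\ y_2,\dots,y_N).$$

Then $q_i\le p_i$, and (16) holds because $(1+g)(1+e)+(1-e)^2=2$ and $g\le e$.

For $j\ge2$ we have $p_j\le\Lambda-e$, so (18) needs checking only for $i=1$. Write $p_1=\Lambda+e$ and $p_j=\Lambda-d$ with $e\le d\le\Lambda$. The first inequality in (18) is clear. The second is equivalent to

$$g(\Lambda+e)\le d(\Lambda-d)+\tfrac12(d-e)(2\Lambda+e-d).$$

The right side is concave in $d$, so we check the endpoints. They require $g\le e(\Lambda-e)/(\Lambda+e)$ and $g\le(\Lambda-e)/2$. Both hold because $\Lambda\ge1\ge e$.

It remains to prove (19). By (20), it is equivalent to $eu_1^2\le T$, where

$$T=t^2\|p\|^2+\sum_{i\ge2}(\Lambda-p_i)u_i^2\ \ge0.$$

Applying Cauchy–Schwarz to $-p_1^{3/2}u_1=t\|p\|^2+\sum_{i\ge2}p_i^{3/2}u_i$ gives

$$p_1^3u_1^2\le\Big(\|p\|^2+\sum_{i\ge2}\frac{p_i^3}{\Lambda-p_i}\Big)T=\Big(\frac{p_1^3}e+\Lambda J\Big)T,\qquad J=\sum_{i=1}^N\frac{p_i^2}{\Lambda-p_i}.$$

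So it is enough to show that $J\le0$. This is the usual secular-equation criterion for a constrained quadratic form [4]. Substituting $p_i=y_i+\varepsilon$,

$$J=N\varepsilon^2+\varepsilon(2+\varepsilon)\sum_iy_i+(1+\varepsilon)^2\sum_i\frac{y_i^2}{1-y_i}.$$

Put $\rho=1-e$, $\omega=\max(y_2,0)$ and $h=\sqrt{\rho^2-\omega^2}<1$. Cauchy–Schwarz gives

$$\sum_iy_i\le y_1+\omega+\sqrt N\,h\le2+\sqrt N\,h.$$

Since $y_i\le\omega$ for $i\ge2$,

$$\sum_i\frac{y_i^2}{1-y_i}\le\frac{\rho^2}{1-\omega}-\frac{(1+e)^2}e=-4-\frac{\rho^2}{1-\rho}\cdot\frac{\rho-\omega}{1-\omega}\le-4-\frac{h^4}{1-h}.$$

The last step uses $\rho\ge h$ and $1/(1-\omega)\ge1+\omega\ge\rho+\omega$. Because $N\varepsilon^2\le2$ and $2+\varepsilon\le2(1+\varepsilon)^2$, we conclude that

$$J\le(1+\varepsilon)^2\Big(2\sqrt2\,h-2-\frac{h^4}{1-h}\Big).$$

This is nonpositive for $h\le1/\sqrt2$. For larger $h$ it is negative, since $h^4/(1-h)>(2+\sqrt2)/4>2\sqrt2-2$. ∎

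For complex matrices, replace transposes by adjoints and squared entries by squared moduli. The $z_i$ remain real because $W^*Z$ is Hermitian, and the argument is otherwise unchanged.

### A.2 Proof of Lemma 2

**The case $c\ge1/\sqrt{rs}$.** We may assume $c<1$. Choose factors $X$ and $Y$ with $r$ and $s$ columns, rotated so that $X^\top Y$ is diagonal with entries $\sigma_i\ge0$. Extend $\sigma$ by zeros as needed. Let $a_i$ and $b_i$ be the squared column norms of $X$ and $Y$, and put $\gamma=\sum_i\sigma_i^2$. Then $\|a\|\le\|K_X\|$, $\|b\|\le\|K_Y\|$ and $\sigma_i^2\le a_ib_i$.

For $\eta_x\in[0,1]$, define $\phi\in\mathbb R^r$ by $\phi_i=\eta_x\gamma/\mathcal F+(1-\eta_x)\sigma_i$. Since $\gamma\le\mathcal F^2$,

$$\|\phi\|^2=r\eta_x^2\gamma^2/\mathcal F^2+(1-\eta_x^2)\gamma\le\gamma\big(1+(r-1)\eta_x^2\big).$$

Cauchy–Schwarz for $\langle a,\phi\rangle$ now gives

$$\eta_x\gamma\operatorname{Tr}K_X/\mathcal F+(1-\eta_x)\langle a,\sigma\rangle\le\|K_X\|\sqrt{\gamma\big(1+(r-1)\eta_x^2\big)}.$$

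Multiply this by the corresponding inequality for $Y$. Applying Cauchy–Schwarz to the left side and using $\langle a,\sigma\rangle\langle b,\sigma\rangle\ge\gamma^2$, we get

$$\frac{\sqrt{\eta_x\eta_y}}f+\sqrt{(1-\eta_x)(1-\eta_y)}\le\frac{\big[(1+(r-1)\eta_x^2)(1+(s-1)\eta_y^2)\big]^{1/4}}{\sqrt c}.\tag{21}$$

For $u\ge0$, let $\eta_x,\eta_y\in(0,1]$ solve

$$1-\eta_x=u\,\eta_x\big(1+(r-1)\eta_x\big),\qquad1-\eta_y=u\,\eta_y\big(1+(s-1)\eta_y\big).\tag{22}$$

As $u$ runs from $0$ to $\infty$, both decrease continuously from $1$ to $0$. We can therefore choose $u$ so that the pair (6) has CKA equal to $c$. Call its NBS $f_u$.

By (22), $1+(r-1)\eta_x^2=(1+u)\eta_x(1+(r-1)\eta_x)$, and similarly for $\eta_y$. After division by $\sqrt{\eta_x\eta_y}$, inequality (21) becomes

$$1/f+u/f_u\le(1+u)/f_u.$$

Thus $f\ge f_u\ge\ell_{r,s}(c)$. Applying this to a minimizing shared-mode pair shows that $f_u=\ell_{r,s}(c)$. When $r=s$ we have $\eta_x=\eta_y$, which yields the second formula in (11).

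**The case $r+s=M$ and $c<1/\sqrt{rs}$.** The choice $\eta_x=\eta_y=1$ shows that $\ell_{r,s}(c)\le1/\sqrt{rs}$, so we may assume $f^2<1/(rs)$. Normalize both traces to one. Let $x_0\le1/r$ be the $r$th largest eigenvalue of $K_X$, and let $y_0\le1/s$ be the $s$th largest eigenvalue of $K_Y$.

The spans of the top $r$ and top $s$ eigenvectors lie in a space of dimension $r+s-1$, so they share a unit vector $v$. Then $K_X\succeq x_0vv^\top$ and $K_Y\succeq y_0vv^\top$, which gives

$$x_0y_0\le\langle K_X,K_Y\rangle\le f^2.$$

Hence there are $x\in[x_0,1/r]$ and $y\in[y_0,1/s]$ with $xy=f^2$.

Consider the shared-mode pair of type $(r,s)$ whose shared eigenvalues, at unit trace, are $x$ and $y$. Its NBS is $f$, and its inner product is $f^2\ge\langle K_X,K_Y\rangle$. For $r\ge2$, its first kernel has squared norm

$$x^2+\frac{(1-x)^2}{r-1}\le x_0^2+\frac{(1-x_0)^2}{r-1}\le\|K_X\|^2.$$

For $r=1$, both norms equal one. The same comparison holds for the second kernel. This pair therefore has CKA at least $c$, so $\ell_{r,s}(c)\le f$. ∎

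### A.3 Proof of Lemma 3

Scale both kernels to unit Frobenius norm. If their ranks sum to more than $M$, their ranges share a two-dimensional subspace. The symmetric matrices supported there form a three-dimensional space. We can thus choose such a matrix $H\ne0$ with

$$\operatorname{Tr}H=0,\qquad\langle K_X+K_Y,H\rangle=0.$$

Both $K_X+tH$ and $K_Y+tH$ are PSD for $t$ in a compact interval with zero in its interior. On this interval their traces are constant. By AM–GM, their CKA is at least

$$\frac{2\langle K_X+tH,\ K_Y+tH\rangle}{\|K_X+tH\|^2+\|K_Y+tH\|^2}=\frac{c+t^2\|H\|^2}{1+t^2\|H\|^2}\ge c.$$

The fidelity is jointly concave on pairs of PSD matrices [12, Section 3.2]. At one endpoint of the interval, NBS is therefore at most its original value. There, neither range has grown and at least one rank has dropped. Repeating this step proves the lemma. ∎

### A.4 Attaining every value in Theorem 1

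Assume without loss of generality that $N_x\le N_y$. If $N_y=1$, two rank-one kernels whose ranges meet at angle $\arccos\sqrt c$ attain $f=\sqrt c=L(c)=U(c)$.

Otherwise, let $f_0=\ell_{1,2}(c)$. We join both endpoint values to $f_0$ through continuous families of admissible pairs with CKA equal to $c$. The intermediate value theorem then finishes the proof.

1. *From $\sqrt c$ to $f_0$.* For $\tau\in[0,1]$, take
$$K_X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K_Y=\begin{pmatrix}1&\tau\sqrt\eta\\\tau\sqrt\eta&\eta\end{pmatrix},$$
where $\eta>0$ solves $1+2\tau^2\eta+\eta^2=c^{-2}$. The NBS is $f_0$ at $\tau=0$ and $\sqrt c$ at $\tau=1$. This handles the upper endpoint when $N=1$.

2. *From $U(c)$ to $f_0$ when $N\ge2$.* In (8), lower $w$ to zero while keeping $ab$ fixed and $(a-b)^2=\kappa(2ab+(N-2)w^2)$. The diagonals are now two vectors in the nonnegative quadrant at angle $\arccos c$. Rotate them together until one lies on an axis. The NBS is then $f_0$.

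3. *From $L(c)$ to $f_0$ in the second case of (10).* Start from a minimizing shared-mode pair. Allow its two constant blocks to have arbitrary nonnegative diagonals $t_x$ and $t_y$. The set where $(1+\|t_x\|^2)(1+\|t_y\|^2)=c^{-2}$ is path connected. It contains a point with a single nonzero entry, where the NBS is $f_0$.

4. *From $L(c)$ to $\sqrt c$ in the first case of (10).* Take (6) with $(r,s)=(N_x,N_y)$ and $\eta_x=\eta_y=\eta\in[0,1]$. Its scores $(c_\eta,f_\eta)$ have $c_\eta>c$, and at least one stimulus dimension is unused. Rotating the shared eigenvector of $K_Y$ toward that dimension by an angle $\psi$ changes the scores to $(c_\eta\cos^2\psi,\ f_\eta\cos\psi)$. Choose $\psi$ so that CKA equals $c$. The NBS is then $f_\eta\sqrt{c/c_\eta}$, which equals $\sqrt c$ at $\eta=0$ and $L(c)$ at $\eta=1$. ∎

### A.5 Proof of the converse in Theorem 2

Start with two $2\times2$ PSD matrices, each of squared norm $1/D$ and trace $\tau\le1$. Suppose their inner product is $c/D$ and their fidelity is $\mathcal F_0$. Append to each of them $n$ eigenvalues equal to $(1-\tau)/n$. For a given $\beta\in[0,1]$, place $\lfloor\beta n\rfloor$ of these on common eigenvectors and the rest on mutually orthogonal ones. As $n\to\infty$, both participation ratios tend to $D$, CKA tends to $c$, and NBS tends to $\mathcal F_0+\beta(1-\tau)$.

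We use two starting pairs.

- Two rank-one matrices at angle $\arccos\sqrt c$ have $\tau=1/\sqrt D$ and $\mathcal F_0=\sqrt{c/D}$.
- The matrices $\operatorname{diag}(a,b)$ and $\operatorname{diag}(b,a)$, with $a^2+b^2=1/D$ and $2ab=c/D$, have $\tau=\sqrt{(1+c)/D}\le1$ and $\mathcal F_0=\sqrt{2c/D}$.

As $\beta$ varies, the limiting values of NBS cover

$$\Big[\sqrt{\tfrac cD},\ 1-\tfrac{1-\sqrt c}{\sqrt D}\Big]\ \cup\ \Big[\sqrt{\tfrac{2c}D},\ 1-\tfrac{\sqrt{1+c}-\sqrt{2c}}{\sqrt D}\Big].$$

These intervals leave no gap, because $(\sqrt2-1)\sqrt c\le\sqrt D-1$ for $D\ge2$. They therefore cover the whole interval in (12). ∎
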